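# A short proof of asymptotic normality for dimension reduction based on the conditional density function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, He, Lu and Wen (2018) estimate directions in the central subspace from a kernel matrix built on $\mathrm E\{XK_h(Y-y)\}$. Their main theorem asserts that the estimated matrix is root-$n$ asymptotically normal when $nh^2\to\infty$ and $nh^4\to0$. We give a short proof for the same estimator and the same bandwidths. A least squares identity reduces the problem to a scalar mean of squares, and expanding the square leaves two remainders, each bounded by orthogonality. We assume four moments and a nonsingular covariance for $X$, a bounded density for $Y$, a symmetric square integrable kernel with finite second moment, and second order smoothness in $y$. Square integrability and smoothness in $y$ are used but not stated in the original paper. Examples show that neither can simply be omitted and that the printed variance needs a correction, which we supply.

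*Key words and phrases.* Asymptotic normality, central subspace, conditional density function, influence function, kernel function.

## 1 Introduction

A regression with many predictors is easier to study if the response depends on only a few linear combinations of them. For $X\in\mathbb R^p$ and a real response $Y$, sufficient dimension reduction (Cook, 1998) looks for a $p\times d$ matrix $B$ such that

$$Y\perp\!\!\!\perp X\mid B^\tau X, \tag{1.1}$$

where $\tau$ denotes transposition. The smallest column space of such a matrix, when it exists, is the central subspace $S_{Y|X}$.

Methods for estimating it include sliced inverse regression (Li, 1991, SIR), its kernel version (Zhu and Fang, 1996), and the conditional density methods of Xia (2007). Zhang et al. (2018) proposed to estimate $\mathrm E\{XK_h(Y-y)\}$ by a sample covariance, average its outer square over the observed responses, and standardize. This gives a matrix $\hat V_h$ whose leading eigenvectors estimate directions in $S_{Y|X}$. Their main result, Theorem 2.3, is the asymptotic normality of $\hat V_h$, from which they derive limit laws for eigenvalues and eigenvectors.

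The only earlier proof of this theorem known to us is the original one. It splits a triple sum into a third order $U$-statistic and five remainders. It then takes the Hájek projection of a kernel that changes with $n$, treats the sample mean through another third order $U$-statistic, and ends with a central limit theorem for a triangular array.

In this paper the triple sum is never formed. The standardized covariance is a least squares slope, so an intercept absorbs the centering and one application of the delta method handles the rest of the matrix algebra. What remains is a scalar average $n^{-1}\sum_j\hat r(Y_j)^2$. Expanding the square gives an i.i.d. average and two remainders, and in the second moment calculations for these, any term with an unrepeated index integrates to zero. The proof needs no projection theorem, uniform convergence rate or limit theorem for arrays.

The ingredients are classical. Linearizing in a kernel estimator and projecting the resulting double sum is the scheme of Newey and McFadden (1994, Section 8), who control the quadratic remainder by uniform convergence; see also Powell, Stock and Stoker (1989). The orthogonality argument goes back to Hoeffding (1948). Our use of a bounded density and convolution inequalities is close to the treatment of $\int g^2$ by Giné and Nickl (2008). For that functional, Cattaneo and Jansson (2022) separate noise from bias as we do and explain the role of $nh^2\to\infty$. The least squares view of inverse regression appears in Chen and Li (1998). Our contribution is to combine these ideas into a short, complete proof for $\hat V_h$.

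Read literally, the printed theorem is false, and we prove it with three corrections. Its smoothness condition must refer to $y$ in place of $x$, the kernel is taken to be square integrable, and a factor $n$ and a sign are restored in the variance formula. We add no other restriction. In the other direction, we need four moments of $X$ in place of eight, and we drop a nondegeneracy assumption that cannot hold when $d<p$.

Section 2 states the results, first for the population and then for the sample. Section 3 gives one example for each correction, and Section 4 is a short discussion. The Appendix contains the proofs of the theorems.

## 2 Methodology development

### 2.1 The population level

Let $Y$ have conditional density $f(y|x)$ given $X=x$ and marginal density $g$. The estimator is invariant under translation of $X$, so we take $\mathrm EX=0$. Write $\Sigma=\operatorname{Var}(X)$, $A^{\otimes2}=AA^\tau$ and $K_h(u)=h^{-1}K(u/h)$. In the notation of Zhang et al. (2018), put

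$$D_h(y)=\mathrm E\{XK_h(Y-y)\},\qquad D_B(y)=\mathrm E\{Xf(y|X)\}=g(y)\,\mathrm E(X|Y=y). \tag{2.1}$$

The associated matrices are

$$D_h=\mathrm E\{D_h(Y)^{\otimes2}\},\quad D_B=\mathrm E\{D_B(Y)^{\otimes2}\},\quad V_h=\Sigma^{-1}D_h\Sigma^{-1},\quad V_B=\Sigma^{-1}D_B\Sigma^{-1}.$$

For a basis $B$ of $S_{Y|X}$, the linearity condition of Li (1991) is

$$\mathrm E(X|B^\tau X)=P_B^\tau X,\qquad P_B=B(B^\tau\Sigma B)^{-1}B^\tau\Sigma. \tag{2.2}$$

Zhang et al. assume (2.2) and include a factor $P_B^\tau$ in $D_B(y)$. Theorem 2.1 shows that this factor changes nothing. We use the following conditions.

- **(C1)** $\mathrm E\|X\|^4<\infty$ and $\Sigma$ is positive definite.
- **(C2)** The density $g$ is bounded.
- **(C3)** $K:\mathbb R\to\mathbb R$ is symmetric and integrable, with $\int K=1$, $\int K^2<\infty$ and $\int u^2|K(u)|\,du<\infty$.
- **(C4)** For some constant $C$, every $t$ and almost every $y\in\mathbb R$,
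$$\|D_B(y+t)-2D_B(y)+D_B(y-t)\|\le Ct^2.$$

These compare with conditions (A1)–(A4) of Zhang et al. as follows. They assume $\mathrm E\|X\|^8<\infty$, which is stronger than the moment in (C1). Their bound on $g''$ gives (C2): integrate $2g(y)\le g(y+t)+g(y-t)+\|g''\|_\infty t^2$ over $0\le t\le1$. Their kernel satisfies (C3) except possibly for $\int K^2<\infty$, which is used implicitly in their bound for $R_{4n}$.

Their (A1) bounds the second derivatives of $f(y|x)$ in $x$, but the $O(h^2)$ bias in their equation (A.9) calls for derivatives in $y$. If $\partial^2f(y|x)/\partial y^2$ is bounded for $y\in\mathbb R$, uniformly in $x$, then the second differences of $f$ are $O(t^2)$. Multiplying by $X$ and taking expectations gives (C4).

**Theorem 2.1.** *Assume (C1)–(C3).*

1. *As $h\to0$, $V_h\to V_B$. If (C4) also holds, then $V_h-V_B=O(h^2)$.*
2. *Under (1.1) and (2.2), $P_B^\tau D_B(y)=D_B(y)$ and $\Sigma^{-1}D_B(y)\in S_{Y|X}$ for almost every $y$. Hence the columns of $V_B$ lie in $S_{Y|X}$.*

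### 2.2 Estimation procedures and asymptotic results

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)$. With $\bar X=n^{-1}\sum_iX_i$ and $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)^{\otimes2}$, the estimator of Zhang et al. is given by

$$\hat D_h(y)=\frac1n\sum_{i=1}^n(X_i-\bar X)K_h(Y_i-y),\qquad \hat V_h=\frac1n\sum_{j=1}^n\{\hat\Sigma^{-1}\hat D_h(Y_j)\}^{\otimes2}. \tag{2.3}$$

It may be defined arbitrarily when $\hat\Sigma$ is singular, an event whose probability tends to zero. Put $c=\mathrm E\{g(Y)D_B(Y)\}$ and

$$
\begin{aligned}
\Gamma(x,y)&=D_B(y)^{\otimes2}+g(y)\{xD_B(y)^\tau+D_B(y)x^\tau\}-3D_B,\\
\Lambda(x)&=(x^{\otimes2}-\Sigma)\Sigma^{-1}D_B+xc^\tau,\\
T(x,y)&=\Gamma(x,y)-\Lambda(x)-\Lambda(x)^\tau.
\end{aligned}\tag{2.4}
$$

**Theorem 2.2.** *Assume (C1)–(C3), $h\to0$ and $nh\to\infty$. Then $T(Z)$ has mean zero and finite second moments, and*

$$\hat V_h-V_h=\frac1n\sum_{i=1}^n\Sigma^{-1}T(Z_i)\Sigma^{-1}+O_P\Big(\frac1{nh}\Big)+o_P(n^{-1/2}). \tag{2.5}$$

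*In particular, $\hat V_h\xrightarrow{P}V_B$.*

The main theorem follows directly. Let $\operatorname{Vech}(A)$ list the entries of a symmetric matrix $A$ on and below the diagonal.

**Theorem 2.3.** *Assume (C1)–(C4), $nh^2\to\infty$ and $nh^4\to0$. Then*

$$\sqrt n(\hat V_h-V_B)\xrightarrow{L}\mathcal H, \tag{2.6}$$

*where $\mathcal H$ is symmetric and, for every $a\in\mathbb R^{p(p+1)/2}$,*

$$a^\tau\operatorname{Vech}(\mathcal H)\sim N(0,\sigma_a^2),\qquad \sigma_a^2=a^\tau\operatorname{Cov}\{\operatorname{Vech}(\Sigma^{-1}T(Z)\Sigma^{-1})\}\,a.$$

*If (C4) is dropped, (2.6) still holds with $V_h$ in place of $V_B$.*

**Remark 1.** Zhang et al. express $\sigma_a^2$ as a limit involving a function $T_h$, given in their (2.12). Evaluating the conditional expectation in that formula gives $T_h=n^{-1}\Gamma_h+\Lambda+\Lambda^\tau$, where

$$\Gamma_h(x,y)=D_h(y)^{\otimes2}+xs_h(y)^\tau+s_h(y)x^\tau-3D_h,\qquad s_h(y)=\mathrm E\{K_h(y-Y)D_h(Y)\}.$$

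A factor $n$ is lost in their projection (A.10), and minus signs are lost in their (A.5) and (A.13). The corrected function is $\Gamma_h-\Lambda-\Lambda^\tau$. By (A.2) below it converges to $T$ in mean square, so the corrected limit is our $\sigma_a^2$.

**Remark 2.** The original theorem assumes $\sigma_a^2>0$ for all $a\ne0$. Suppose that (1.1) and (2.2) hold with $d<p$, and let $e\ne0$ be orthogonal to $S_{Y|X}$. By Theorem 2.1, $e^\tau\Sigma^{-1}$ annihilates $D_B(Y)$, $D_B$ and $c$. Thus $e^\tau\Sigma^{-1}T(Z)\Sigma^{-1}e=0$, and some $\sigma_a^2$ with $a\neq0$ vanishes. Theorem 2.3 allows this, so it covers the case in which the dimension is actually reduced.

We also record the spectral consequences. The first is an instance of the results of Eaton and Tyler (1991). Let $\lambda(A)$ be the vector of eigenvalues of a symmetric matrix $A$ in decreasing order. Choose an orthogonal $Q$ with $Q^\tau V_BQ=\operatorname{diag}(\mu_1I_{m_1},\dots,\mu_lI_{m_l})$, where $\mu_1>\dots>\mu_l$, and let $\tilde{\mathcal H}_{ii}$ be the corresponding diagonal blocks of $Q^\tau\mathcal HQ$.

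**Theorem 2.4.** *Assume (C1)–(C4), $nh^2\to\infty$ and $nh^4\to0$. Then*

$$\sqrt n\{\lambda(\hat V_h)-\lambda(V_B)\}\xrightarrow{L}\big(\lambda(\tilde{\mathcal H}_{11})^\tau,\dots,\lambda(\tilde{\mathcal H}_{ll})^\tau\big)^\tau.$$

**Theorem 2.5.** *Assume the conditions of Theorem 2.4, together with (1.1) and (2.2). Suppose that the $j$th eigenvalue $\lambda_j$ of $V_B$ is positive and simple. Let $b_j$ and $\hat b_j$ be $j$th unit eigenvectors of $V_B$ and $\hat V_h$, with $b_j^\tau\hat b_j\ge0$. Then, for every $e$ orthogonal to $S_{Y|X}$,*

$$\sqrt n\,e^\tau\hat b_j\xrightarrow{L}N\big(0,\ \lambda_j^{-2}\operatorname{Var}\{e^\tau\Sigma^{-1}T(Z)\Sigma^{-1}b_j\}\big).$$

## 3 Examples

The examples justify the three corrections and are not used in the proofs. In each, $p=d=1$, both $X$ and $Y$ have the standard normal density $\phi$, and $D_B(y)$ is odd. Thus $c=0$ and $\Lambda(x)=D_B(x^2-1)$. We take $nh^2\to\infty$ and $nh^4\to0$. All the printed hypotheses of Zhang et al. then hold, and their printed variance is $\operatorname{Var}(2\Lambda)=8D_B^2>0$.

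**Example 1** (smoothness in $x$ is not enough). Let $K$ be uniform on $[-1,1]$ and let

$$f(y|x)=\phi(y)\{1+\operatorname{sign}(y)\sin x\}.$$

Then $D_B(y)=\kappa\operatorname{sign}(y)\phi(y)$, where $\kappa=\mathrm E(X\sin X)=\exp(-1/2)$. Averaging over $[y-h,y+h]$ gives, uniformly in $y$,

$$D_h(y)=\begin{cases}D_B(y)+O(h^2),&|y|>h,\\ \kappa\phi(0)y/h+O(h^2),&|y|\le h.\end{cases}$$

Hence $V_h-V_B=-\tfrac43\kappa^2\phi(0)^3h+O(h^2)$. By the last part of Theorem 2.3, $\sqrt n(\hat V_h-V_h)=O_P(1)$. Therefore $\sqrt n(\hat V_h-V_B)\to-\infty$ in probability.

**Example 2** (the variance). Keep the uniform kernel, and let $(X,Y)$ be bivariate normal with correlation $\rho\in(0,1)$. Conditions (C1)–(C4) hold and $D_B(y)=\rho y\phi(y)$. With $\gamma=\mathrm E\{Y^2\phi(Y)^2\}$,

$$\Gamma=\phi(Y)^2(\rho^2Y^2+2\rho XY)-3\rho^2\gamma,\qquad \Lambda=\rho^2\gamma(X^2-1).$$

As $\rho\to0$, the true variance $\operatorname{Var}(\Gamma-2\Lambda)$ is asymptotic to $4\rho^2\mathrm E\{Y^2\phi(Y)^4\}$, whereas the printed variance is $8\rho^4\gamma^2$.

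Restoring only the factor $n$ does not suffice. Since $\mathrm E(X^2-1|Y)=\rho^2(Y^2-1)$ and $\mathrm E(X^3-X|Y)=2\rho Y+\rho^3(Y^3-3Y)$,

$$\operatorname{Var}(\Gamma+2\Lambda)-\operatorname{Var}(\Gamma-2\Lambda)=8\,\mathrm E(\Gamma\Lambda)=32\rho^4\gamma^2+O(\rho^6),$$

which is nonzero for small $\rho$.

**Example 3** (a kernel that is not square integrable). Keep the normal model. Let $K(u)=|u|^{-3/4}/8$ for $0<|u|\le1$, and $K(u)=0$ otherwise.

Let $Y_s,Y_t$ be the two closest responses and $\delta=|Y_s-Y_t|$. The birthday argument gives $\delta=O_P(n^{-2})$. Indeed, divide $[0,1]$ into $N=\lceil\eta n^2\rceil$ intervals of equal normal probability, each of length $O(1/N)$. With probability tending to one, $[0,1]$ contains $m\ge n/4$ responses. Given $m$, they occupy distinct intervals with probability at most $\exp\{-m(m-1)/(2N)\}$, which is small when $\eta$ is small.

Put $k_i=K_h(Y_i-Y_s)$ and $\bar k=n^{-1}\sum_ik_i$, so that $k_s=0$. Given the responses, $n^{-1/2}\hat D_h(Y_s)=n^{-3/2}\sum_iX_i(k_i-\bar k)$ is normal. When $\delta\le h$, its variance is at least

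$$\frac{(1-\rho^2)k_t^2}{2n^3}=\frac{1-\rho^2}{128}\,h^{-1/2}(n^2\delta)^{-3/2}\xrightarrow{P}\infty.$$

Consequently $\hat V_h\ge\hat\Sigma^{-2}n^{-1}\hat D_h(Y_s)^2\to\infty$ in probability, and the estimator is not even consistent.

## 4 Discussion and further research

The proof shows what each bandwidth condition does. The condition $nh^2\to\infty$ removes the stochastic remainder in (2.5), and this requires no smoothness. The condition $nh^4\to0$, together with (C4), removes the deterministic bias. Any other assumption that gives $V_h-V_B=o(n^{-1/2})$ with $h\to0$ can replace this pair.

We have kept $p$ fixed and $h$ nonrandom, as in the original theorem. Growing dimension and data-driven bandwidths would need further arguments.

## Appendix

We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb R)$ and $C$ for constants that do not depend on $n$, $h$ or $y$. We use two textbook facts about convolution (Folland, 1999, Theorems 8.7 and 8.14). If $K\in L^1(\mathbb R)$, $\int K=1$ and $\varphi\in L^4(\mathbb R)$, then

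$$\|K_h*\varphi\|_4\le\|K\|_1\|\varphi\|_4,\qquad \|K_h*\varphi-\varphi\|_4\to0\quad(h\to0). \tag{A.1}$$

Let $U$ be a real affine function of $X$, so that $\mathrm EU^4<\infty$. Define

$$r(y)=g(y)\,\mathrm E(U|Y=y),\qquad r_h(y)=\mathrm E\{UK_h(Y-y)\}=(K_h*r)(y),\qquad s_h=K_h*(gr_h).$$

Jensen's inequality gives $\|r\|_4^4\le\|g\|_\infty^3\mathrm EU^4$. By (A.1), $r_h\to r$ and then $s_h\to gr$ in $L^4(\mathbb R)$. Since $g$ is bounded,

$$r_h(Y)\to r(Y)\quad\text{and}\quad s_h(Y)\to g(Y)r(Y)\qquad\text{in }L^4(P). \tag{A.2}$$

### A.1 Proof of Theorem 2.1

**Proof.** Applying (A.2) to the coordinates of $X$ gives $D_h(Y)\to D_B(Y)$ in $L^4(P)$, so $V_h\to V_B$. Under (C4), the symmetry of $K$ gives

$$D_h(y)-D_B(y)=\frac12\int K(u)\{D_B(y+hu)-2D_B(y)+D_B(y-hu)\}\,du,$$

whose norm is at most $Ch^2$ for almost every $y$. As $\mathrm E\|D_B(Y)\|<\infty$, it follows that $V_h-V_B=O(h^2)$.

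Part 2 is the argument of Li (1991). By (1.1) and (2.2),

$$\mathrm E(X|Y)=\mathrm E\{\mathrm E(X|B^\tau X)|Y\}=P_B^\tau\mathrm E(X|Y).$$

Multiply by $g(Y)$ and note that $\Sigma^{-1}P_B^\tau=B(B^\tau\Sigma B)^{-1}B^\tau$. $\square$

### A.2 Proof of Theorem 2.2

**Proof.** We may assume $1/n\le h\le1$. Let $\varepsilon_n$ denote any term of the form $O_P\{1/(nh)\}+o_P(n^{-1/2})$.

*Step 1. Expanding a scalar square.* Put $\hat r(y)=n^{-1}\sum_iU_iK_h(Y_i-y)$ and $\theta_h=\mathrm E\{r_h(Y)^2\}$. We claim that

$$\frac1n\sum_j\hat r(Y_j)^2-\theta_h=\frac1n\sum_i\psi(Z_i)+\varepsilon_n, \tag{A.3}$$

where $\psi(Z)=r(Y)^2+2Ug(Y)r(Y)-3\mathrm E\{r(Y)^2\}$.

Define

$$\xi_i(y)=U_iK_h(Y_i-y)-r_h(y),\qquad w_{ij}=\xi_i(Y_j)r_h(Y_j)-\int\xi_ir_hg.$$

Here $\mathrm E\xi_i(y)=0$ for every $y$, and $\int\xi_ir_hg=U_is_h(Y_i)-\theta_h$. Squaring $\hat r=r_h+n^{-1}\sum_i\xi_i$ gives the identity

$$\frac1n\sum_j\hat r(Y_j)^2-\theta_h=\frac1n\sum_i\psi_h(Z_i)+\frac2{n^2}\sum_{i,j}w_{ij}+\frac1n\sum_j\Big\{\frac1n\sum_i\xi_i(Y_j)\Big\}^2, \tag{A.4}$$

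where $\psi_h(Z)=\{r_h(Y)^2-\theta_h\}+2\{Us_h(Y)-\theta_h\}$ has mean zero.

By (A.2) and the Cauchy–Schwarz inequality, $\psi_h\to\psi$ in $L^2(P)$. So $\psi$ is centered and square integrable, and $n^{-1/2}\sum_i(\psi_h-\psi)(Z_i)$ has mean zero and variance tending to zero. It remains to show that the last two terms of (A.4) are $O_P\{1/(nh)\}$.

*Step 2. The two remainders.* For every $y$, $\mathrm E\{K_h(Y-y)^2\}\le\|g\|_\infty\|K\|_2^2/h$. Hence

$$\sup_yr_h(y)^2\le\frac Ch,\qquad \mathrm E\{\xi_i(Y_j)^2\}\le\frac Ch\quad(i\ne j),\qquad \mathrm E\{\xi_j(Y_j)^4\}\le\frac C{h^4}. \tag{A.5}$$

The first bound is Cauchy–Schwarz. The second follows by integrating over $Y_j$ first, and the third from $\xi_j(Y_j)=U_jK(0)/h-r_h(Y_j)$.

If $i\ne k$, one of these indices differs from $j$, and integrating over that observation gives $\mathrm E\{\xi_i(Y_j)\xi_k(Y_j)\}=0$. The last term of (A.4) is therefore nonnegative with mean at most

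$$\frac1{n^2}\Big(\frac{Cn}h+\frac C{h^2}\Big)\le\frac C{nh}.$$

Next, $\mathrm Ew_{ij}^2\le C/h^2$ for all $i,j$. For the product $\xi_i(Y_j)r_h(Y_j)$, use the first two bounds of (A.5) when $i\ne j$, and the third bound with (A.2) and Cauchy–Schwarz when $i=j$. The subtracted term $U_is_h(Y_i)-\theta_h$ is bounded in $L^2(P)$ by (A.2).

For $i\ne j$ we have $\mathrm E(w_{ij}|Z_i)=\mathrm E(w_{ij}|Z_j)=0$. Thus $\mathrm E(w_{ij}w_{kl})=0$ whenever some index occurs exactly once in $(i,j,k,l)$. Every other quadruple splits into two pairs of equal indices, and there are at most $3n^2$ of these. Hence

$$\mathrm E\Big(\frac1{n^2}\sum_{i,j}w_{ij}\Big)^2\le\frac C{(nh)^2}.$$

Markov's inequality now proves (A.3).

*Step 3. Adding an intercept.* Let $W=(X^\tau,1)^\tau$ and

$$\hat R(y)=\frac1n\sum_iW_iK_h(Y_i-y),\qquad R_h(y)=\mathrm E\hat R(y),\qquad R(y)=\begin{pmatrix}D_B(y)\\ g(y)\end{pmatrix}.$$

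Put $\hat M=n^{-1}\sum_j\hat R(Y_j)^{\otimes2}$, $M_h=\mathrm E\{R_h(Y)^{\otimes2}\}$ and $M=\mathrm E\{R(Y)^{\otimes2}\}$. By (A.2), $M_h\to M$. Apply (A.3) to $U=v^\tau W$, where $v$ runs over the coordinate vectors and their pairwise sums. These quadratic forms determine a symmetric matrix, so

$$\hat M-M_h=\frac1n\sum_i\Psi(Z_i)+\varepsilon_n, \tag{A.6}$$

where $\Psi(Z)=R(Y)^{\otimes2}+g(Y)\{WR(Y)^\tau+R(Y)W^\tau\}-3M$ is centered and square integrable.

Let $\hat G=n^{-1}\sum_iW_i^{\otimes2}$, $G=\mathrm E\hat G=\operatorname{diag}(\Sigma,1)$ and $J=(I_p,0)$. By (C1), $\hat G-G=O_P(n^{-1/2})$. Direct multiplication gives $(I_p,-\bar X)\hat G=\hat\Sigma J$ and $(I_p,-\bar X)\hat R(y)=\hat D_h(y)$. These yield the least squares identity

$$\hat\Sigma^{-1}\hat D_h(y)=J\hat G^{-1}\hat R(y).$$

Therefore

$$\hat V_h=F(\hat G,\hat M),\qquad V_h=F(G,M_h),\qquad\text{where }F(G,M)=JG^{-1}MG^{-1}J^\tau.$$

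The map $F$ is continuously differentiable near $(G,M)$. Both $(\hat G,\hat M)$ and $(G,M_h)$ tend to this point in probability, and they differ by $O_P\{n^{-1/2}+1/(nh)\}$. Since $JG^{-1}=\Sigma^{-1}J$, a first order expansion gives

$$\hat V_h-V_h=\Sigma^{-1}J\big\{(\hat M-M_h)-(\hat G-G)G^{-1}M-MG^{-1}(\hat G-G)\big\}J^\tau\Sigma^{-1}+\varepsilon_n.$$

Finally, $J\Psi J^\tau=\Gamma$ and

$$J(W^{\otimes2}-G)\,G^{-1}MJ^\tau=\big(X^{\otimes2}-\Sigma,\ X\big)\begin{pmatrix}\Sigma^{-1}D_B\\ c^\tau\end{pmatrix}=\Lambda(X).$$

Both matrices are centered and square integrable, and substituting (A.6) gives (2.5). Consistency follows because $V_h\to V_B$. $\square$

### A.3 Proof of Theorem 2.3

**Proof.** Multiply (2.5) by $\sqrt n$. The remainder is $o_P(1)$ because $nh^2\to\infty$. The summands are i.i.d. and do not depend on $n$, so the ordinary central limit theorem gives $\sqrt n(\hat V_h-V_h)\xrightarrow{L}\mathcal H$. Under (C4), Theorem 2.1 gives $\sqrt n(V_h-V_B)=O(\sqrt n\,h^2)\to0$. $\square$

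### A.4 Proof of Theorem 2.4

**Proof.** We use the standard block diagonalization from perturbation theory. Put $\Theta=Q^\tau V_BQ$ and $\Delta=Q^\tau(\hat V_h-V_B)Q=O_P(n^{-1/2})$. Let $\Omega$ have blocks $\Omega_{ii}=0$ and $\Omega_{ij}=\Delta_{ij}/(\mu_j-\mu_i)$ for $i\neq j$. It is antisymmetric, so $\exp(\Omega)$ is orthogonal, and

$$
\begin{aligned}
\exp(-\Omega)(\Theta+\Delta)\exp(\Omega)&=\Theta+\Delta+\Theta\Omega-\Omega\Theta+O_P(n^{-1})\\
&=\Theta+\operatorname{diag}(\Delta_{11},\dots,\Delta_{ll})+O_P(n^{-1}).
\end{aligned}
$$

By Weyl's inequality, a symmetric perturbation moves each ordered eigenvalue by at most its operator norm. With probability tending to one, the spectra of the blocks $\mu_iI_{m_i}+\Delta_{ii}$ are ordered as the $\mu_i$ are. The $i$th block of $\lambda(\hat V_h)-\lambda(V_B)$ is thus $\lambda(\Delta_{ii})+O_P(n^{-1})$. The result follows from Theorem 2.3 and the continuous mapping theorem. $\square$

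### A.5 Proof of Theorem 2.5

**Proof.** Let $\hat\lambda_j$ be the $j$th eigenvalue of $\hat V_h$. Since $\lambda_j$ is simple, consistency of $\hat V_h$ gives $(\hat\lambda_j,\hat b_j)\xrightarrow{P}(\lambda_j,b_j)$. By Theorem 2.1, $e^\tau V_B=0$. Therefore

$$\sqrt n\,e^\tau\hat b_j=\hat\lambda_j^{-1}e^\tau\sqrt n(\hat V_h-V_B)\hat b_j\xrightarrow{L}\lambda_j^{-1}e^\tau\mathcal Hb_j,$$

which has the stated normal law. $\square$
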